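# LYRA: Near-Optimal Decentralized Asynchronous Federated Learning over Directed Wireless Networks with Reception Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge devices that train a model without a server compute at random times, communicate over directed links, and can receive only a limited number of messages. The convergence theorem for DRACO addresses this setting, but leaves an error of order $\sigma^2+N\zeta^2$ however long training lasts. In this paper, we determine how fast such a network can learn when its receptions are scheduled. For every strongly connected directed network, with arbitrary asymmetric delays and unequal Poisson computation rates, a single mean-estimation quantity gives the optimal time for nonconvex learning, up to powers of $\log N$ and a constant factor in the accuracy. Our method, LYRA, attains this time with no error floor and without a bound on data heterogeneity. The lower bound covers all randomized algorithms, even with messages of unlimited size. For identical, sufficiently fast users on cycles, complete graphs and stars, we obtain closed forms that are tight up to constants.

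## 1 Introduction

Sensors, vehicles and other edge devices increasingly learn from data that stay where they were collected. Without a server, a gradient must be computed by a device of unpredictable speed and relayed over links that may work in one direction only. A radio can reach many neighbors at once, but it cannot listen to all of them. The number of messages a device can receive is therefore a basic resource.

Jeong and Kountouris [1] modeled this resource in DRACO. Each of $N$ users computes $B$ stochastic gradients at exponentially spaced times and receives at most $\Psi$ messages per period $P$. For $L$-smooth local losses, noise variance $\sigma^2$, gradient divergence $\zeta$ and initial gap $\mathcal F$, their main theorem states

$$\min_t\mathbb E\big[\|\nabla f(x_t)\|^2\,\big|\,\mathcal Q\big]\le\mathcal O\Big(\frac{\mathcal F}{B\gamma\Psi}+\frac{\zeta^2}{N-4}+\sigma^2+N\zeta^2+BL^2\gamma^2\sigma^2+\frac{L\gamma\rho^2\sigma^2}{N\Psi}\Big)\tag{1}$$

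for $\gamma\le1/(8BLN\Psi)$, $N>4$ and $\Psi\ge3$. Here $\mathcal Q$ is the reception pattern and $\rho$ bounds the norm of its weights. The terms $\sigma^2+N\zeta^2$ survive every choice of step size and horizon. The optimal decentralized methods of [2, 3, 4] have no such floor, but they put no limit on a user's total receptions. With heterogeneous data, they also involve every user in every step.

In this work, we introduce LYRA (layered reception and aggregation), which rests on two elements. First, a hub estimates gradients by *polls*: randomized weighted sums over users that the network can reach in a given time. Second, polls are arranged in layers. Cheap polls correct short movements of the model, and expensive polls are kept for long ones.

Our main result, Theorem 1, shows that the optimal time to reach $\mathbb E\|\nabla f\|^2\lesssim\varepsilon$ is $\kappa L\mathcal F/\varepsilon$ up to powers of $\log N$, **on each individual network**. The quantity $\kappa$ is defined by a mean-estimation problem that accounts jointly for the budget, delays, clocks, noise and heterogeneity.

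We also obtain an explicit replacement for (1). Let $D$ be the delay diameter and $\lambda$ the smallest computation rate. For all large $T$, even when $\zeta=\infty$, LYRA achieves within expected time $T$

$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\bigg(\sigma\sqrt{\frac{L\mathcal F}{NB\lambda T}}+\Big(\frac{L^2\mathcal F^2\sigma^2P}{B\lambda\Psi T^2}\Big)^{1/3}+\frac{L\mathcal F}{T}\Big(\frac{\sqrt N P}{\Psi}+D+\frac{\log N}{\lambda}\Big)\bigg).\tag{2}$$

The error vanishes, the leading term has linear speedup in $N$ and $B$, and both terms containing $\Psi$ are necessary on a star.

These guarantees concern a new algorithm that chooses its receptions, a direction proposed as future work in [1]. We do not claim them for DRACO under an arbitrary pattern $\mathcal Q$. No algorithm can remove the floor for all patterns, since a pattern may never deliver anything from half of the users.

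### 1.1 Related Works

**Asynchronous decentralized learning.** The closest result is due to Tyurin and Richtárik [2]. With computation times $h_i$ and unlimited receptions, their Amelie SGD takes time
$$\frac{L\mathcal F}{\varepsilon}\max\Big\{D,\ \max_ih_i,\ \frac{\sigma^2}{N^2\varepsilon}\sum_ih_i\Big\}.$$
Tyurin [3] treats symmetric bandwidth limits on links. Both papers prove lower bounds for zero-respecting algorithms when only the average loss must be smooth. In the setting of [1], where each local loss is smooth and receivers are limited, waiting for all users can lose a factor $\sqrt N$ (Section 5). We borrow the use of a hub with broadcast and aggregation trees from [2]. Related time complexities for shared data appear in [7, 8].

**Row-stochastic and directed networks.** Liang et al. [4] give a near-optimal synchronous method for row-stochastic mixing. Their lower bound concerns linear-spanning algorithms on a worst-case matrix with given spectral parameters. Time-varying graphs and sporadic participation are studied in [5, 6]. Our bounds apply to every fixed network and include the reception budget.

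**Variance reduction and lower bounds.** LYRA uses recursive gradient differences [9] in a nested [10], binary-tree [11, 12] arrangement. Our hard instance builds on the chains and radial truncation of [14], and on the idea in [15] of confining noise to the current stage. Counting progress along a causal graph follows [16].

Peng, Tang and Jia [13] proved that individually smooth finite sums need $\Omega(N+\sqrt NL\mathcal F/\varepsilon)$ evaluations. We use their idea of spreading each hidden direction over all components and trading its strength against the length of the chain. Our additions are a duality that fits both the polls and the hidden covariance to the network, and a proof that a fixed hub is nearly optimal under directed delays. The latter uses ball growing in the style of [17].

## 2 System Model

The users $\mathcal U=\{1,\dots,N\}$, $N\ge2$, start from a common point $x_0\in\mathbb R^d$ and minimize
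$$f(x)=\frac1N\sum_{i\in\mathcal U}f_i(x),\qquad f(x_0)-\inf f\le\mathcal F .$$

### 2.1 Communication system

The links form a strongly connected directed graph. A message sent on link $(i,j)$ at time $s$ arrives at time $s+\Gamma_{ij}$. A user may send on several links at once. We write $D(i,j)$ for the shortest-path delay and $D=\max_{i,j}D(i,j)$.

**Assumption 1** (Reception budget). Let $\Gamma_0=P/\Psi$. Every link has $\Gamma_{ij}\ge\Gamma_0$, and any two arrivals at one user must be at least $\Gamma_0$ apart.

Thus a user receives at most $\Psi$ messages per period, as in [1]. A set of transmissions obeying Assumption 1 is *admissible*. Admissibility is preserved by deleting transmissions, shifting time, and running one schedule after another. Section 5 treats packet losses and bursts of receptions.

### 2.2 Local gradient computations

**Assumption 2** (Exponential computation times). The users have independent Poisson clocks with rates $\lambda_i>0$. At each tick, user $i$ may make $B\ge2$ successive queries to its stochastic gradient oracle $g_i$.

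### 2.3 Admissible algorithms

Users know the network and the problem constants. They share a time reference and a random seed. Past tick times are public; this scheduling information is independent of the data, and is not needed for (2) or Corollary 1.

A user's *history* consists of its earlier actions, its oracle answers, and the time-stamped messages it has received. Its query points, and the times, destinations and contents of its messages, may be any measurable functions of its history, the seed and the tick times. One user eventually outputs a point $\hat x$ in the same way. Messages may have any size, although those of LYRA carry at most two vectors and a header.

## 3 LYRA: Proposed Learning with Layered Polls

The design answers one question: *whom should a user hear from, and how often, if it cannot hear from everyone at each step?* After a short move, each local gradient changes little, so a crude estimate of the average change is enough. We formalize such estimates for a hub $h$ and a target accuracy $\varepsilon$.

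**Definition 1** (Poll). Let $a_i=\nabla f_i(x)$, or $a_i=\nabla f_i(x)-\nabla f_i(x')$, for points held by the hub. An *$r$-poll* is an admissible procedure that gives the hub $\frac1N\sum_ia_i+b+z$. Conditionally on the past, the errors must satisfy
$$\mathbb E\|b\|^2\le6\varepsilon R^2/r^2,\qquad\mathbb Ez=0,\qquad\mathbb E\|z\|^2\le48\varepsilon$$
whenever all $a_i$ lie in a ball of radius $R$. An $\infty$-poll has $b=0$. We write $\bar t(r)$ for a bound on the conditional expected duration of the $r$-poll in use.

> **Algorithm 1: LYRA, as run by the hub**
>
> **Input:** an integer $J\ge0$ and weights $\theta_0,\dots,\theta_{J-1}>0$ with sum at most $1$.
>
> Set $r_k=2^k\sqrt\varepsilon/\theta_k$ and $Z=\lceil L\mathcal F/\varepsilon\rceil$. For $m=0,\dots,Z-1$:
>
> 1. If $2^J$ divides $m$, let $G_m$ be the result of a $\zeta$-poll at $x_m$.
> 2. Otherwise, let $2^k$ be the largest power of two dividing $m$. Let $G_m$ be $G_{m-2^k}$ plus the average of $\lceil1/\theta_k\rceil$ successive $r_k$-polls at $(x_m,x_{m-2^k})$.
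> 3. Set $x_{m+1}=x_m-G_m/(5L)$.
>
> **Output:** a uniformly random $\hat x\in\{x_0,\dots,x_{Z-1}\}$.

**Notations.** We put $u=(1/N,\dots,1/N)^\top$ and $\ell=\log_2(2N)$. The set $\mathcal K$ consists of the positive semidefinite $N\times N$ matrices with diagonal entries at most $1$. For a vector $n$ and $S\subseteq\mathcal U$, $n_S$ is $n$ with its entries outside $S$ set to zero. The letter $C$ denotes universal constants.

### 3.1 Gathering within the budget

**Definition 2** (Pollable set). A set $S$ is *$t$-pollable* from $h$ if $D(h,i)\le t$ for all $i\in S$, and some admissible schedule within $[0,t]$ contains a time-respecting path to $h$ from every $i\in S$.

Such a schedule can deliver any weighted sum of vectors held in $S$, with one vector per message. For each user other than $h$, keep only the first transmission of its latest-departing path to $h$, if it has one. A kept message arrives no later than its receiver's kept departure. The kept transmissions therefore form a tree directed to $h$, along which partial sums can be forwarded. We discard branches containing no member of $S$.

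## 4 Convergence Analysis

**Assumption 3** (Lipschitz gradients). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4** (Unbiased gradients with bounded variance). Given the past, the seed and the clocks, $\mathbb Eg_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 5** (Gradient divergence). For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$. The value $\zeta=\infty$ is allowed.

For tick counts $n=(n_1,\dots,n_N)$ and a matrix $\Sigma\succeq0$, define
$$V_\Sigma(n)=\min_\omega\Big\{(\omega-u)^\top\Sigma(\omega-u)+\frac{\sigma^2}{B}\sum_{i:n_i>0}\frac{\omega_i^2}{n_i}\Big\}.\tag{3}$$
The minimum is over $\omega\in\mathbb R^N$ with $\sum_i\omega_i=1$ and $\omega_i=0$ whenever $n_i=0$. We set $V_\Sigma(0)=\infty$. This is the error of the best weighted estimate of the mean of vectors with Gram matrix $\Sigma$. It is nonincreasing in $n$ and nondecreasing in $\Sigma$.

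**Definition 3** (Effective round time). Counts $n$ are *$(t,\Sigma)$-sufficient* for $h$ if $V_\Sigma(n_S)\le\varepsilon$ for some $t$-pollable $S$. Let $n(t)$ be the tick counts in a window of length $t$. Define
$$\tau_h(r)=\inf\big\{t:\ \Pr[n(t)\text{ is }(t,r^2K)\text{-sufficient}]\ge\tfrac12\ \text{ for all }K\in\mathcal K\big\},$$
$$\kappa=\min_{h\in\mathcal U}\ \sup_{\sqrt\varepsilon\le r\le\bar\zeta}\ \frac{\sqrt\varepsilon}{r}\,\tau_h(r),\qquad\bar\zeta=\min\{\zeta,\,2N\sqrt\varepsilon\}.$$

The condition on $t$ is monotone, and $0<\tau_h(r)<\infty$. The definition lets the weights depend on $K$, which an algorithm does not know. Randomization removes this dependence.

**Lemma 1** (Existence of polls). *For all $h$ and $r>0$, there is an $r$-poll with $\bar t(r)\le10\tau_h(r)$. There is also an $\infty$-poll with $\bar t(\infty)\le10\tau_h(2N\sqrt\varepsilon)$.*

*Proof.* Put $t=2\tau_h(r)$. For $K\in\mathcal K$, consider the following rule.

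1. The hub floods the query points along a shortest-path tree for time $2t$. Each user receives at most one message. The flood reaches every member of a $t$-pollable set and all of its relays.
2. At each tick, the users reached evaluate $\lfloor B/2\rfloor$ gradients at each query point. They continue through successive windows of length $t$ until one window has $(t,r^2(K+I)/2)$-sufficient counts $n$.
3. The hub gathers the users' sample means from that window, with the weights $\omega$ that witness sufficiency.

The expected number of windows is at most two, so the expected duration is at most $5t$. Let
$$W_K=\mathbb E(\omega-u)(\omega-u)^\top,\qquad\eta_K=\mathbb E\,\frac{\sigma^2}{B}\sum_i\frac{\omega_i^2}{n_i}.$$
Sufficiency gives $\|\omega-u\|^2\le2\varepsilon/r^2$, so $W_K$ is finite. It also gives $r^2\langle K,W_K\rangle+\eta_K\le2\varepsilon$.

Let $\mathcal C$ be the convex hull of the pairs $(W_K,\eta_K)$. Since $\mathcal K$ is compact and convex, the minimax theorem yields
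$$\inf_{(W,\eta)\in\mathcal C}\max_{K\in\mathcal K}\big(r^2\langle K,W\rangle+\eta\big)=\max_{K\in\mathcal K}\inf_{(W,\eta)\in\mathcal C}\big(r^2\langle K,W\rangle+\eta\big)\le2\varepsilon .$$
Hence some finite mixture of rules has $r^2\langle K,W\rangle+\eta\le3\varepsilon$ for all $K$ at once. We use this mixture.

Suppose $\|a_i-a\|\le R$ for all $i$. Since the weights sum to one, the sampling error is $b=\sum_i(\omega_i-u_i)(a_i-a)$. The Gram matrix of the vectors $(a_i-a)/R$ belongs to $\mathcal K$, so $\mathbb E\|b\|^2\le3\varepsilon R^2/r^2$. The weights depend only on the seed and the clocks, so the oracle noise $z$ is centered. As $\lfloor B/2\rfloor\ge B/3$, we have $\mathbb E\|z\|^2\le6\eta\le18\varepsilon$.

Finally, take $r=2N\sqrt\varepsilon$ and wait for $(t,r^2I)$-sufficient counts. The witness has $\|\omega-u\|\le1/(2N)$, so every $\omega_i\ge u_i/2$. Thus $\mathcal U$ is pollable and every user has ticked. Using $u$ in place of $\omega$ gives $b=0$ and $\mathbb E\|z\|^2\le24\varepsilon$. ∎

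**Theorem 1.** *There is a universal constant $c>0$ such that the following holds on every network. Suppose Assumptions 1–5 hold and*
$$\sqrt\varepsilon\le\bar\zeta\le L\mathcal F/\sqrt\varepsilon.\tag{4}$$

*(a) LYRA, with a suitable hub and parameters, achieves $\mathbb E\|\nabla f(\hat x)\|^2\le316\,\varepsilon$ in expected time*
$$\mathcal O\Big(\ell^3\,\kappa\,\frac{L\mathcal F}{\varepsilon}\Big).$$

*(b) In sufficiently large dimension, every algorithm has an instance satisfying the assumptions on which, with probability at least $3/4$, it outputs no point with $\|\nabla f\|^2<c\varepsilon$ before time*
$$\frac{\kappa}{2\ell}\cdot\frac{L\mathcal F}{\varepsilon}.$$

Condition (4) holds whenever $\varepsilon\le\min\{\zeta^2,L\mathcal F/(2N)\}$. By Markov's inequality, an algorithm whose expected time is at most a quarter of the bound in (b) has $\mathbb E\|\nabla f(\hat x)\|^2\ge c\varepsilon/2$ on that instance.

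**Remark.** The iterates travel a distance of order $\mathcal F/\sqrt\varepsilon$, and local gradients can change by $r$ over a distance $r/L$. Part (a) therefore uses about $L\mathcal F/(r\sqrt\varepsilon)$ polls at each scale $r$ (Proposition A.1). Part (b) hides that many Gaussian mean-estimation problems in one objective (Proposition A.2) and shows that they must be solved in order (Lemma A.1). Any three consecutive stages contain a round trip from a fixed hub, apart from a short detour (Lemmas A.2 and A.3).

The weight $\sqrt\varepsilon/r$ in $\kappa$ also quantifies the effect of stragglers. Omitting one user makes the first term of (3) at most $4r^2/N^2$. Its delay thus matters only for $r\gtrsim N\sqrt\varepsilon$, and enters $\kappa$ divided by about $N$.

## 5 Results on Specific Topologies

We now work out the rates analytically for the cycle and complete topologies used in [1], and for the star. Put
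$$\lambda=\min_i\lambda_i,\qquad\nu=\frac{\sigma^2}{B\varepsilon},\qquad s=\min\Big\{\sqrt N,\frac{\zeta}{\sqrt\varepsilon}\Big\}.$$

**Corollary 1.** *Assume (4).*

*(a) On every network, and without public tick times, LYRA reaches the accuracy in Theorem 1(a) in expected time $\mathcal O(\bar\kappa L\mathcal F/\varepsilon)$, where*
$$\bar\kappa=D+\frac{\ell}{\lambda}+\frac{sP}{\Psi}+\sqrt{\frac{\nu P}{\lambda\Psi}}+\frac{\nu}{N\lambda}.$$

*(b) Let $N>4$, $\lambda_i=\lambda$, $\Gamma_{ij}=P/\Psi$ and $\lambda P/\Psi\ge\ell$. Then both parts of Theorem 1 hold with time $\Theta(\kappa_\star L\mathcal F/\varepsilon)$, where $\kappa_\star$ is as follows.*

| Topology | $\kappa_\star$ |
|---|---|
| Cycle, directed or bidirectional | $\dfrac{NP}{\Psi}+\dfrac{\nu}{N\lambda}$ |
| Complete | $\dfrac P\Psi\log\Big(2+\dfrac{\nu\Psi}{\lambda P}\Big)+\dfrac{\nu}{N\lambda}$ |
| Star | $\dfrac{sP}{\Psi}+\sqrt{\dfrac{\nu P}{\lambda\Psi}}+\dfrac{\nu}{N\lambda}$ |

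Solving part (a) for $\varepsilon$ with $\zeta=\infty$ gives (2). On the star, a step that collects from all users costs $\Omega(NP/\Psi)$. When $\nu\le N\lambda P/\Psi$, LYRA is therefore faster than $L\mathcal F/\varepsilon$ such steps by a factor $\Omega(\sqrt N)$. On the complete graph with bounded $\nu$, the optimal time does not grow with $N$.

**Corollary 2** (Losses and bursts). *Assume (4).*

*(a) Suppose each transmission uses its reception slot but is delivered only with probability at least $p_0$, independently of everything else. Then Theorem 1(b) is unchanged, and the time in Theorem 1(a) grows by a factor $\mathcal O(\ell/p_0)$.*

*(b) Replace Assumption 1 by the sole requirement of at most $\Psi$ receptions per user per period, with arbitrarily small positive delays. On a star with $N>4$, the conclusion of Theorem 1(b) holds with time $20sPL\mathcal F/(\Psi\varepsilon)-P$.*

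## 6 Concluding Remarks and Future Directions

We have shown that learning under a reception budget is as hard as a family of mean-estimation problems on the same network, up to logarithmic factors. This removes the error floor in (1) and determines how the budget affects the optimal time. Several questions remain open.

- **Logarithmic gap.** The general bounds differ by a factor $\mathcal O(\log^4N)$.
- **Computing the polls.** Lemma 1 proves that good polls exist, but gives no efficient way to find them. The polls in Corollary 1 are explicit.
- **Uncoordinated access.** LYRA needs a known network and a common time reference. Collisions between different receivers' links and mobile users lie outside our model.

# APPENDICES

## A Proofs

### A.1 Preliminaries

We use three standard facts.

- For a function that is affine in each of two finite-dimensional variables, an infimum over a convex set and a maximum over a compact convex set can be exchanged [18].
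- Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean [19]. So if $X\in\mathbb R^p$ is Gaussian with covariance $aI/p$ and $a\ge1/2$, then for every $y$,
$$\Pr[\|X-y\|^2\le\tfrac14]\le\Pr[\chi_p^2\le p/2]\le e^{-p/16}.\tag{A.1}$$
- A Poisson variable $X$ with mean $\mu$ satisfies $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge6\mu]\le2^{-6\mu}$.

We next define the hard function. Fix a smooth nonincreasing $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/4,\infty)$. Fix a smooth $\psi$ with $\psi(a)=a$ on $[0,3]$, $0\le\psi'\le1$, and $\psi$ constant on $[4,\infty)$.

The map $\varrho(y)=\psi(\|y\|)y/\|y\|$ on $\mathbb R^p$ is the identity for $\|y\|\le3$. Its norm is at most $4$, its Jacobian has norm at most $1$, and its second derivative is bounded independently of $p$.

Given $\bar v_1,\dots,\bar v_M\in\mathbb R^p$ and $y=(y_1,\dots,y_M)\in(\mathbb R^p)^M$, put
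$$\phi_0=1,\qquad\phi_m=\phi(\|y_m-\bar v_m\|^2),\qquad\chi_m=\phi_{m-1}\prod_{l=m}^M(1-\phi_l).$$
For $w=(w_1,\dots,w_M)$, define
$$\Phi(y;w)=\frac12\|y\|^2-\sum_{m=1}^M\phi_{m-1}\big(8+\langle\bar v_m,\varrho(y_m)\rangle\big)-\sum_{m=1}^M\chi_m\langle w_m-\bar v_m,\varrho(y_m)\rangle .$$
Let $\Phi^{(m)}$ be the function obtained by replacing $\phi_l$ with $0$ for all $l>m$.

### A.2 Propositions

**Proposition A.1** (Accuracy and duration of LYRA). *Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le316\varepsilon$. Its expected duration is at most*
$$\Big(1+\frac Z{2^J}\Big)\bar t(\zeta)+2Z\sum_{k<J}\frac{\bar t(r_k)}{2^k\theta_k}.\tag{A.2}$$

*Proof.* Step 1 is used at most $1+Z/2^J$ times. Layer $k$ is used at most $Z/2^k$ times, each time with at most $2/\theta_k$ polls. This proves (A.2).

Let $\gamma=1/(5L)$ and $e_m=G_m-\nabla f(x_m)$. Unrolling the recursion writes $e_m$ as the error of one $\zeta$-poll plus one averaged error for each nonzero binary digit $k<J$ of $m$. The layer-$k$ polls concern the pair $(x_{m_k},x_{m_k-2^k})$, where $m_k=2^k\lfloor m/2^k\rfloor$.

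The noise terms are martingale differences, so their sum has second moment at most $48\varepsilon(1+\sum_k\theta_k)\le96\varepsilon$. The sampling error of the $\zeta$-poll has second moment at most $6\varepsilon$.

Let $b_{m,k}$ be the averaged sampling error of layer $k$, or zero if digit $k$ of $m$ vanishes. When the digit is nonzero, Assumption 3 and convexity give
$$\mathbb E\|b_{m,k}\|^2\le\frac{6\theta_k^2L^2}{4^k}\mathbb E\|x_{m_k}-x_{m_k-2^k}\|^2\le\frac{6\theta_k^2L^2\gamma^2}{2^k}\sum_{l=m_k-2^k}^{m_k-1}\mathbb E\|G_l\|^2 .$$
For fixed $k$, each index $l$ appears for at most $2^k$ values of $m$. By Cauchy–Schwarz, $\|\sum_kb_{m,k}\|^2\le\sum_k\|b_{m,k}\|^2/\theta_k$. Combining the three kinds of error,
$$\sum_{m<Z}\mathbb E\|e_m\|^2\le306\,\varepsilon Z+18L^2\gamma^2\sum_{m<Z}\mathbb E\|G_m\|^2 .$$
All these moments are finite by induction on $m$. Smoothness gives
$$f(x_{m+1})\le f(x_m)-\frac\gamma2\|\nabla f(x_m)\|^2-\frac\gamma2(1-L\gamma)\|G_m\|^2+\frac\gamma2\|e_m\|^2 .$$
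Since $18L^2\gamma^2\le1-L\gamma$, summing yields $\mathbb E\|\nabla f(\hat x)\|^2\le10L\mathcal F/Z+306\varepsilon\le316\varepsilon$. ∎

**Remark.** All our upper bounds follow from (A.2).

**Proposition A.2** (Properties of the hard function). *Suppose $\|\bar v_m\|\le2$ and $\|w_m-\bar v_m\|\le\Lambda$ for all $m$, where $\Lambda\ge1$.*

1. *$\Phi(\cdot;w)$ is $C\Lambda$-smooth, and $\|\nabla\Phi(y;w)-\nabla\Phi(y;\bar v)\|\le C\Lambda$.*
2. *$\Phi(0;\bar v)-\inf\Phi(\cdot;\bar v)\le16M$.*
3. *If $\phi_M=0$ at $y$, then $\|\nabla\Phi(y;\bar v)\|\ge1/4$.*
4. *If $\xi$ has independent $\mathcal N(0,a^2/p)$ coordinates and $p\ge CM$, then $\nabla\Phi(y;w+\xi)$ has mean $\nabla\Phi(y;w)$ and variance at most $3a^2$.*

*Moreover, for all $\bar v$ and $w$:*

5. *$\Phi^{(m)}$ involves $\bar v_l$ only for $l\le m$, and $w_l$ only for $l\le m+1$. If $\phi_l=0$ at $y$ for all $l>m$, then $\nabla\Phi(y;w)=\nabla\Phi^{(m)}(y;w)$.*

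*Proof.* (1) Regard $\phi_0,\dots,\phi_M$ as the success probabilities of independent coins. Then $\chi_m$ is the probability that coin $m-1$ is the last success. Put
$$\pi_l=\prod_{j>l}(1-\phi_j),\qquad\pi_{kl}=\prod_{j>k,\,j\ne l}(1-\phi_j).$$
Considering the last success, and then the last two successes, shows that
$$\sum_m\chi_m\le1,\qquad\sum_l\phi_l\pi_l\le1,\qquad\sum_{k<l}\phi_k\phi_l\pi_{kl}\le1.\tag{A.3}$$
Each $\chi_m$ is affine in each $\phi_l$. The identity $\sum_{m\le l}\phi_{m-1}\prod_{m\le j<l}(1-\phi_j)=1$ gives
$$\sum_m\Big|\frac{\partial\chi_m}{\partial\phi_l}\Big|\le2\pi_l,\qquad\sum_m\Big|\frac{\partial^2\chi_m}{\partial\phi_k\partial\phi_l}\Big|\le2\pi_{kl}\quad(k<l).$$
As a function of $y_l$, $\phi_l$ is nonnegative with bounded Hessian, so $\|\nabla\phi_l\|\le C\sqrt{\phi_l}$. For a unit direction $e=(e_1,\dots,e_M)$, Cauchy–Schwarz and (A.3) now give
$$\sum_m|\partial_e\chi_m|\le C\sum_l\pi_l\sqrt{\phi_l}\,\|e_l\|\le C,$$
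$$\sum_m|\partial_e^2\chi_m|\le C\sum_l\|e_l\|^2+C\sum_{k<l}\pi_{kl}\sqrt{\phi_k\phi_l}\,\|e_k\|\|e_l\|\le C .$$
Each factor $\langle w_m-\bar v_m,\varrho(y_m)\rangle$ and its first two derivatives are bounded by $C\Lambda$. By the product rule, the last sum in $\Phi$ has gradient and Hessian bounded by $C\Lambda$. The other sum has bounded Hessian, because its $m$th term has bounded Hessian and involves only blocks $m-1$ and $m$.

(2) Each $8+\langle\bar v_m,\varrho(y_m)\rangle$ lies in $[0,16]$. Hence $\Phi(0;\bar v)\le0$ and $\Phi(\cdot;\bar v)\ge-16M$.

(3) Let $m$ be the first index with $\phi_m<1$. Then $\phi_{m-1}=1$ and $\|y_m-\bar v_m\|>1/4$. If $\|y_m\|\le3$, block $m$ of the gradient is $(1+\alpha)(y_m-\bar v_m)$, where $\alpha\ge0$ because $\phi'\le0$. If $\|y_m\|>3$, then $\nabla\phi_m=0$ and this block has norm at least $\|y_m\|-\|\bar v_m\|>1$.

(4) The gradient is affine in $w$, which gives the mean. The blocks $\xi_m$ are independent, so the variance is at most
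$$a^2\sum_m\big(32\|\nabla\chi_m\|^2/p+2\chi_m^2\big)\le a^2(CM/p+2).$$

(5) In $\Phi^{(m)}$ we have $\chi_{m+1}=\phi_m$, so the two terms containing $\bar v_{m+1}$ cancel. All later terms of both sums vanish. Finally, $\phi_l=0$ implies $\nabla\phi_l=0$, which gives the equality of gradients. ∎

**Remark.** In Lemma A.1, parts 1–4 make the instance valid and hard, and part 5 limits what a query reveals.

### A.3 Lemmas

Assume (4). Fix $r\in[\sqrt\varepsilon,\bar\zeta]$ and $\Sigma\succeq0$ with $\Sigma_{ii}\le400r^2$, and put
$$M=60\big\lceil L\mathcal F/(r\sqrt\varepsilon)\big\rceil\le120L\mathcal F/(r\sqrt\varepsilon).$$

We treat the output as a final query with no answer. A query $q'$ *precedes* $q$ if it is an earlier query of the same user, or if a time-respecting path of messages leads from $q'$ to $q$.

Ranks are defined recursively. Let $n_i^m(q)$ be the number of ticks of user $i$ containing a query that precedes $q$ and has rank at least $m-1$. The *rank* of $q$ is the largest $m\in\{1,\dots,M\}$ with $V_\Sigma(n^m(q))\le\varepsilon$, or $0$ if there is none.

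By monotonicity of $V_\Sigma$, ranks do not decrease along precedence. Also, $q$ has rank at least $m$ exactly when $V_\Sigma(n^m(q))\le\varepsilon$. Let $t_0=0$, and let $t_m$ be the time of the first query of rank at least $m$, or $\infty$ if there is none.

Call a time $T$ *necessary* if the conclusion of Theorem 1(b) holds with $T$.

**Lemma A.1** (Progress is limited by rank). *Suppose that, with probability at least $0.9$ over the clocks, every admissible execution has $t_M\ge T$. Then $T$ is necessary.*

*Proof.* **The instance.** Take $x_0=0$ and $d=Mp$. Independently for each block $m$ and each of its $p$ coordinates, draw that coordinate of $\bar v_m$ from $\mathcal N(0,1/p)$. Independently again, draw the corresponding coordinates of $(\alpha_{m,1},\dots,\alpha_{m,N})$ from $\mathcal N(0,\Sigma/(\varepsilon p))$. Put
$$v_{m,i}=\bar v_m+\alpha_{m,i}-\frac1N\sum_j\alpha_{m,j},\qquad v^{(i)}=(v_{1,i},\dots,v_{M,i}),$$
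$$f_i(x)=\frac{c_1r\sqrt\varepsilon}{L}\,\Phi\Big(\frac{Lx}r;v^{(i)}\Big),\qquad g_i(x)=c_1\sqrt\varepsilon\,\nabla\Phi\Big(\frac{Lx}r;v^{(i)}+\xi\Big).$$
The $k$th query of user $i$ uses its own independent $\xi$, with $\mathcal N(0,\sigma^2/(\varepsilon p))$ coordinates. Since $\Phi$ is affine in $w$, the average $f$ corresponds to $w=\bar v$.

As $p\to\infty$, with probability tending to one, all $\|\bar v_m\|\le2$ and all $\|v_{m,i}-\bar v_m\|\le80r/\sqrt\varepsilon$. On this event, Proposition A.2 bounds the smoothness by $Cc_1L$, the divergence by $Cc_1r$, the variance by $3c_1^2\sigma^2$, and the initial gap by $1920c_1\mathcal F$. The instance is therefore valid for a small universal $c_1$. Every point with $\phi_M=0$ has $\|\nabla f\|^2\ge c\varepsilon$, where $c=c_1^2/16$.

**One block.** Suppose $V_\Sigma(n)>\varepsilon$, and that we observe $Bn_i$ independent noisy copies $v_{l,i}+\xi_l$ for each $i$. Given these observations, $\bar v_l$ is an isotropic Gaussian. Its variance per coordinate is the least error of a linear estimate.

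An estimate with weights $a_i$ on the users' sample means, and total weight $a_0=\sum_ia_i$, has error
$$\frac1p\Big[(1-a_0)^2+\frac1\varepsilon(a-a_0u)^\top\Sigma(a-a_0u)+\frac{\sigma^2}{B\varepsilon}\sum_{i:n_i>0}\frac{a_i^2}{n_i}\Big].$$
If $a_0=0$, the bracket is at least $1$. Otherwise, taking $\omega=a/a_0$ in (3) shows that it is at least $(1-a_0)^2+a_0^2\ge1/2$. By (A.1), a point computed from these observations and independent data has $\phi_l>0$ with probability at most $e^{-p/16}$.

**A fixed pattern.** Condition on the seed and all tick times. The *pattern* of an execution is the ordered list of its events before $T$. It records who queries at which tick, who sends to whom, which message arrives, and who outputs. It omits contents and transmission times. The pattern determines precedence and ranks. The number and length of the possible patterns are bounded in terms of the network, $B$, $T$ and the number of ticks. These bounds do not depend on $p$ or the algorithm.

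For a fixed pattern, define a surrogate run. Perform the listed events in order, computing each action's time and content from the acting user's history, with an arbitrary default where the algorithm prescribes none. Answer a query of rank $m$ using $\Phi^{(m)}$ in place of $\Phi$.

In this run, the point of a query $q$ is a function of the answers to the queries preceding it. Let $l$ exceed the rank of $q$. All those queries have rank less than $l$. By Proposition A.2(5), their answers depend on block $l$ only through $v_{l,i}+\xi_l$ at queries of rank $l-1$. These form a fixed set of at most $Bn_i^l(q)$ observations for each user, and $V_\Sigma(n^l(q))>\varepsilon$. The other blocks are independent of block $l$. Hence $\phi_l>0$ at $q$ with probability at most $e^{-p/16}$.

**All patterns.** Take a union bound over patterns, queries and blocks, and remove the conditioning by dominated convergence. With probability tending to one as $p\to\infty$, every query of every surrogate run has $\phi_l=0$ for all $l$ above its rank. On this event, induction and Proposition A.2(5) show that the true execution equals the surrogate run of its own pattern.

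Thus, for large $p$, the following all hold with probability at least $3/4$: the instance is valid, $t_M\ge T$, and any output before $T$ has $\phi_M=0$. Averaging over the instance gives a fixed valid instance with the required property. ∎

Write $D(A,A')=\min_{i\in A,\,j\in A'}D(i,j)$, and define
$$\delta=\max\{D(A,A'):\ |A|,|A'|\ge N/8\}.$$
Two disjoint sets of this size exist, so $\delta\ge\Gamma_0$.

**Lemma A.2** (Existence of a hub). *There are a user $h$ and a set $H$ with $|H|>3N/4$ such that $D(h,i)\le\ell\delta$ and $D(i,h)\le\ell\delta$ for all $i\in H$.*

*Proof.* Let $X^+=\{j:D(X,j)\le\delta\}\supseteq X$. By the definition of $\delta$, $|X|\ge N/8$ implies $|X^+|>7N/8$.

Call $X$ *stuck* if $|X^+|\le2|X|$. No stuck set has size in $[N/8,N/4]$. Let $Y$ be a largest stuck set of size less than $N/8$; it may be empty. If $X$ is nonempty, disjoint from $Y$, and of size less than $N/8$, then $X\cup Y$ is not stuck. It follows that $|X^+\setminus Y^+|>2|X|$.

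Start from $X=\{h\}$ with $h\notin Y$, and repeatedly replace $X$ by $X^+\setminus Y^+$. After at most $\log_2N$ steps, $|X|\ge N/8$. Then $X^+$ contains more than $7N/8$ users, all within delay $\ell\delta$ from $h$.

Reversing all links preserves $\delta$ and gives a second exceptional set $Y'$. Choose $h\notin Y\cup Y'$ and intersect the two resulting sets of users. ∎

**Lemma A.3** (Time needed to gain rank). *Let $|H|\ge N/8$ and $\beta>0$, and suppose $D(h,i),D(i,h)\le\beta$ for all $i\in H$. Then the time*
$$\max\Big\{\delta,\ \frac\kappa2\min\Big(1,\frac\delta\beta\Big)\Big\}\frac{L\mathcal F}{\varepsilon}$$
*is necessary.*

*Proof.* Let $A,A'$ attain $\delta$; they are disjoint. For $r$ and $K\in\mathcal K$ chosen below, put
$$\Sigma=r^2K+100\varepsilon\big(\mathbf 1_A\mathbf 1_A^\top+\mathbf 1_{A'}\mathbf 1_{A'}^\top+\mathbf 1_H\mathbf 1_H^\top\big).$$
If $n$ vanishes on one of these three sets, then $V_\Sigma(n)\ge100\varepsilon/64>\varepsilon$. So a query of rank at least $m\ge1$ is preceded by queries of rank at least $m-1$ in each of $A$, $A'$ and $H$.

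One of these queries is at a different user, which gives $t_m\ge t_{m-1}+\Gamma_0$. Going back first to $A'$ and then to $A$ gives $t_m\ge t_{m-2}+\delta$.

With $r=\sqrt\varepsilon$ and $K=0$, we obtain $t_M\ge\delta M/2\ge30\delta L\mathcal F/\varepsilon$. By Lemma A.1, this proves the first term of the maximum, and also the second when $\kappa\le8\beta$.

Now let $\kappa>8\beta$. Choose $r\in[\sqrt\varepsilon,\bar\zeta]$ with $\tau_h(r)\sqrt\varepsilon/r\ge\kappa/2$, and put $t=\tau_h(r)/2>2\beta$. Choose $K$ for which $n(t)$ is $(t,r^2K)$-sufficient with probability less than $1/2$. Below, "sufficient" refers to this pair.

*Claim: if $t_{m+3}$ is finite and at most $t_m+t/2$, then the tick counts in $(t_m,t_{m+3}]$ are sufficient.*

The first query of rank at least $m+3$ is preceded by a query $q$ of rank at least $m+2$ at some $j\in H$. Let $S$ be the support of $n^{m+2}(q)$. The ticks counted lie in $[t_{m+1},t_{m+3}]\subseteq(t_m,t_{m+3}]$, and
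$$V_{r^2K}(n^{m+2}(q))\le V_\Sigma(n^{m+2}(q))\le\varepsilon .$$
It remains to show that $S$ is $t$-pollable.

Each $i\in S$ makes a query of rank at least $m+1$ that precedes $q$. That query is itself preceded by one in $H$ at time at least $t_m$. Hence $D(h,i)\le\beta+t/2\le t$. The messages leading from these queries to $q$ form an admissible schedule of length at most $t/2$. Appending a shortest path from $j$ to $h$ gives a gathering schedule of length at most $t$. This proves the claim.

Define stopping times that depend only on the clocks. Let $T_0=0$. Let $T_{k+1}$ be the first time at which the counts since $T_k$ are sufficient, or $T_k+t/2$ if that is earlier.

We show by induction that $t_{3k}\ge T_k$ in every execution. Suppose $t_{3k}\ge T_k$ but $t_{3k+3}<T_{k+1}$. Then $t_{3k+3}<t_{3k}+t/2$. By the claim, the counts in $(T_k,t_{3k+3}]$ are sufficient, which contradicts the definition of $T_{k+1}$.

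By the strong Markov property, the increments $T_{k+1}-T_k$ are independent, and each equals $t/2$ with probability at least $1/2$. By Hoeffding's inequality, at least $M/12$ of the first $M/3$ increments do so, except with probability at most $e^{-M/24}<0.1$. In that case
$$t_M\ge\frac{M\tau_h(r)}{48}\ge\frac{\kappa L\mathcal F}{2\varepsilon},$$
and Lemma A.1 applies. ∎

### A.4 Proof of Theorem 1

For (a), take the hub attaining $\kappa$ and the polls of Lemma 1. If $\zeta>2N\sqrt\varepsilon$, use the $\infty$-poll as the $\zeta$-poll. Put $\bar s=\bar\zeta/\sqrt\varepsilon\le2N$, let $J\ge0$ be the smallest integer with $2^J\ell\ge\bar s$, and set $\theta_k=1/\ell$.

Then $J\le\ell$, so the weights sum to at most one. For $k<J$ we have $r_k=2^k\ell\sqrt\varepsilon\in[\sqrt\varepsilon,\bar\zeta]$. Thus $\bar t(r_k)\le10\kappa2^k\ell$ and $\bar t(\zeta)\le10\kappa\bar s$, so (A.2) is at most
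$$10\kappa\bar s+10Z\kappa\ell+20Z\kappa\ell^3 .$$
By (4), $\bar s\le L\mathcal F/\varepsilon$ and $Z\le2L\mathcal F/\varepsilon$. This proves (a).

For (b), apply Lemma A.3 to the hub of Lemma A.2, with $\beta=\ell\delta$. ∎

### A.5 Proof of Corollary 1

**Upper bounds.** Flood the query points, draw $m$ users uniformly without replacement, and give each weight $1/m$. Each uses $n_0=\max\{1,\lceil\nu/m\rceil\}$ ticks. Then $\mathbb E\|z\|^2\le6\varepsilon$ and $\mathbb E\|b\|^2\le R^2/m$, with $b=0$ if $m=N$.

A window of length $8(n_0+\ell)/\lambda$ gives every user enough ticks with probability at least $1/2$. A selected user that falls short stays silent, relays forward only complete sums, and the hub repeats a failed attempt. Conditioning on success at most doubles both moments. For $m\ge\min\{N,r^2/\varepsilon\}$, this is an $r$-poll that does not use public tick times.

Gather along a shortest-path tree directed to the hub. A relay with $k$ children adds at most $(k-1)\Gamma_0$ of waiting, and these numbers $k-1$ sum to at most $m-1$. Gathering therefore takes at most $D+m\Gamma_0$. With $m=\min\{N,\lceil r^2/\varepsilon+\sqrt{\nu/(\lambda\Gamma_0)}\rceil\}$, we get
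$$\bar t(r)=\mathcal O\big(a+\Gamma_0\min\{N,r^2/\varepsilon\}\big),\qquad a=D+\frac\ell\lambda+\sqrt{\frac{\nu\Gamma_0}\lambda}+\frac\nu{N\lambda}.$$
Take $J=\lceil\log_2s\rceil$ and $\theta_k=(2^{-k/4}+2^{-(J-k)/4})/13$. These weights sum to less than one, and
$$\sum_{k<J}\frac1{2^k\theta_k}=\mathcal O(1),\qquad\sum_{k<J}\frac{2^k}{\theta_k^3}=\mathcal O(2^J).$$
Also $\bar t(\zeta)=\mathcal O(a+\Gamma_0s^2)$ and $s\le L\mathcal F/\varepsilon$. So (A.2) is $\mathcal O((a+s\Gamma_0)L\mathcal F/\varepsilon)$.

This proves part (a) and the upper bound for the star. The cycle follows from $\sqrt{\nu\Gamma_0/\lambda}\le N\Gamma_0+\nu/(N\lambda)$.

On the complete graph, pairwise merging gathers $m$ users in time $\Gamma_0\lceil\log_2(m+1)\rceil$. Taking $m=\min\{N,\lceil r^2/\varepsilon+\nu/(\lambda\Gamma_0)\rceil\}$ gives $\bar t(r_k)=\mathcal O(\kappa_\star+k\Gamma_0)$ and $\bar t(\zeta)=\mathcal O(\kappa_\star+J\Gamma_0)$. The same weights make (A.2) equal to $\mathcal O(\kappa_\star L\mathcal F/\varepsilon)$.

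**Lower bounds.** On a cycle, two opposite arcs show that $\delta\ge N\Gamma_0/4$. All three topologies therefore have $D\le4\delta$. Lemma A.3, with $H=\mathcal U$ and $\beta=D$, shows that time $\Omega(tL\mathcal F/\varepsilon)$ is necessary, where $t=2(\delta+\kappa)$. It remains to prove $t=\Omega(\kappa_\star)$.

Let $h$ attain $\kappa$. Since $t>\tau_h(\sqrt\varepsilon)$, the counts $n(t)$ are $(t,0)$-sufficient with probability at least $1/2$. By Cauchy–Schwarz in (3), the witnessing set $S$ has $\sum_{i\in S}n_i\ge\nu$. Markov's inequality gives $t\ge\nu/(2N\lambda)$, which settles the cycle.

Since $\lambda t\ge\ell$, all counts are at most $6\lambda t$ with probability greater than $1/2$. Hence some $t$-pollable $S$ satisfies
$$6\lambda t\,|S|\ge\nu.\tag{A.4}$$

On the complete graph, let $g(t)$ be the largest number of users with paths to one user by time $t$. Splitting at that user's last arrival gives $g(t)\le2g(t-\Gamma_0)$, and $g=1$ on $[0,\Gamma_0)$. Thus $|S|\le2^{t/\Gamma_0}$, and (A.4) gives $4^{t/\Gamma_0}\ge\nu/(6\lambda\Gamma_0)$. Together with $t\ge\Gamma_0$, this yields the logarithmic term.

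On the star, every member of $S$ other than the center and the hub must send a message to the center. So $|S|\le t/\Gamma_0+2\le3t/\Gamma_0$, and (A.4) gives $t\ge\sqrt{\nu\Gamma_0/(18\lambda)}$.

Finally, take $r=s\sqrt\varepsilon$ and $K=I$. Since $\|\omega-u\|^2\ge1/|S|-1/N$, sufficiency forces $|S|\ge s^2/2$. As $\tau_h(r)\le\kappa s$, some such set is $2\kappa s$-pollable. Therefore $2\kappa s/\Gamma_0+2\ge s^2/2$, which gives $t\ge s\Gamma_0/2$. ∎

### A.6 Proof of Corollary 2

(a) A lossless network can simulate losses by discarding messages, so the lower bound persists.

For the upper bound, stretch the flooding and gathering phases of Lemma 1 by $k=\lceil\ln(4N)/p_0\rceil$. Replace a transmission arriving at time $a$ of its phase by copies arriving at $ka-j\Gamma_0$, for $0\le j<k$. Since $\Gamma_{ij}\ge\Gamma_0$ on every link, this preserves admissibility and time-respecting paths.

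A poll has at most $2N$ original transmissions. Given the seed and the clocks, they all get through with probability at least $1-2Ne^{-kp_0}\ge1/2$. Relays forward only complete sums, so the hub detects a failure and repeats the poll. Conditioning on success keeps the noise centered and at most doubles the moments in Lemma 1. The doubled values still satisfy Definition 1, and the expected number of attempts is at most two.

(b) Lemma A.1 uses the budget only to bound the number of patterns, so it remains valid. Take $r=s\sqrt\varepsilon$ and $\Sigma=10r^2I$. If $V_\Sigma(n)\le\varepsilon$, the support $S$ of $n$ satisfies $1/|S|\le1/N+1/(10s^2)$. As $N>4$, this gives $|S|\ge4$ and $|S|-2\ge s^2/3$.

The center therefore receives at least $s^2/3$ messages in each interval $(t_{m-1},t_m]$. Hence
$$\Psi\Big(\frac{t_M}P+1\Big)\ge\frac{Ms^2}3\ge\frac{20sL\mathcal F}{\varepsilon},$$
and Lemma A.1 completes the proof. ∎
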